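# Selfish Packet Drops and the Freshness of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Status updates from several sources often share one channel. When a new packet reaches a source that is still transmitting, the source must drop one of its two packets. We ask how much freshness is lost when every source makes this choice to minimize its own average age of information (AAoI). We consider $S\ge2$ Poisson sources without storage, which cannot interrupt one another and whose transfer times have finite second moments. A drop rule may randomize and may depend on the elapsed transfer time. The resulting game has an exact potential. For a common update rate, we prove that the total AAoI at every pure Nash equilibrium is at most
$$\kappa_S=\frac{S\,(S+\sqrt{S^2+2})}{2S+1}$$
times the cooperative optimum. This constant is sharp for every $S$, even for identical sources and for the best equilibrium. A charge on the airtime of dropped packets, which does not depend on the transfer time distributions, lowers the bound to $3/2$. If sources with a common rate can only choose between always dropping the old packet and always dropping the new one, the worst-case ratio is exactly $S$ for the best equilibrium and infinite for the worst.

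## 1 Introduction

In monitoring and control, a destination needs recent information, and an update loses its value once a newer one is delivered. The age of information (AoI) is the time since the generation of the latest delivered update [2]. Its time average is the AAoI. A source that is interrupted by its own new update can finish the old packet, or it can abandon that packet and start on the fresher one.

Kavitha, Altman and Saha [1] study this decision. For one source, they give conditions under which dropping the new packets (DNP) or dropping the old packets (DOP) is optimal within a class of Markov policies. They then let several sources share a channel, and leave the comparison of the two rules in that system for future work. Finally, they study a game in attempt probabilities, and observe numerically that its Nash equilibrium (NE) is often almost as good as the cooperative solution. This suggests a question that joins the two parts of their work. *Is selfishness also harmless when the strategy of a source is its drop rule?*

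Drop rules have received much attention since. Moltafet, Leinonen and Codreanu [3] obtain the moment generating function of the age under multi-source DOP, and [4] allows drops with a fixed probability. In [5] the probability depends on the elapsed transfer time. In [6] the AAoI under such rules is derived for any number of sources, and their parameters are tuned jointly by numerical search. Our system is that of [6]. Li, İnce and Uysal [7] study optimal preemption for one source. In all these works a single designer selects the rules.

Games for freshness have used other strategies. Yates and Kaul [8] and Hao and Duan [9] let the sources choose update rates. In [10, 11] the sources choose when to access the channel. Outside the AoI literature, Tan and Guttag [12] show that equal access chances with uncharged airtime lead 802.11 nodes to inefficient data rates, and a related mechanism drives our examples. Timmer and Mandjes [13] study a two-user game in which download requests are cancelled and reissued. We know of no earlier equilibrium analysis of drop rules for AoI.

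The answer to our question is negative, and for a common update rate we determine the loss exactly. Its worst-case value is $\kappa_S$, which lies between $S-\frac12$ and $S$. It is the same for the best and the worst equilibrium. With only DNP and DOP available, these two values become $S$ and infinity. When the rates differ by a factor of up to $\sigma$, the worst-case loss at the best DNP/DOP equilibrium is of order $S\sigma$. Finally, for a common rate and unrestricted rules, a charge on wasted airtime keeps every equilibrium within $3/2$ of the optimum, whatever the number of sources.

Section 2 describes the system and the game. Section 3 treats unrestricted rules, Section 4 the static rules, and Section 5 the charge. The theorems are proved in Appendix A.

**Notation.** We omit the source index when only one source is involved. The capitals $G,W,B,Q$ are the sums of $g_s,w_s,b_s,q_s$ over the sources. A star marks a second profile of rules, used for comparison. An NE always means a pure NE, although a rule may itself randomize.

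## 2 Shared channel with drops

Source $s$ receives packets according to a Poisson process of rate $\lambda_s$. Their transfer times are IID copies of $T_s>0$, with $E[T_s^2]<\infty$, and are not known in advance. All arrival processes and transfer times are independent. There is no storage.

The first packet to arrive at an idle channel seizes it for its source, and that source holds the channel until it delivers a packet. Packets of the other sources that arrive meanwhile are lost. This is the model of [1, Section 4].

### 2.1 Drop rules

Suppose that the holder receives a new packet when its current packet has been in transfer for time $t$. It drops the old packet with probability $p(t)$, and otherwise drops the new one. We describe this rule by
$$K(t)=\exp\Big(-\lambda\int_0^tp(u)\,du\Big).$$
The set $\mathcal K$ of all rules consists of the non-increasing functions $K$ with $K(0)=1$ for which $e^{\lambda t}K(t)$ is non-decreasing. This set is convex. By the Arzelà–Ascoli theorem, it is compact under locally uniform convergence. DNP is $K\equiv1$, and DOP is $K(t)=e^{-\lambda t}$.

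A packet that starts transmission is delivered with probability $\gamma=E[K(T)]\ge E[e^{-\lambda T}]>0$. With $\bar F(t)=P(T>t)$, define
$$g=\frac{E[TK(T)]}{\gamma},\qquad b=\frac1\gamma\int_0^\infty K\bar F\,dt,\qquad w=b-g,\qquad q=\frac1\gamma\int_0^\infty tK\bar F\,dt. \tag{1}$$
These quantities are continuous in $K$, by dominated convergence.

Let $U$ be the time spent on one packet, so that $E[U]=\gamma b$, $E[U^2]=2\gamma q$ and $E[U;\text{dropped}]=\gamma w$. The holding time $\Gamma$ consists of a geometric number of such attempts. Conditioning on the first gives
$$E[\Gamma]=b,\qquad v:=\tfrac12E[\Gamma^2]=q+bw.$$
Thus $g$ is the mean age of a delivered packet, and $w$ is the mean *wasted airtime* per delivery. Since $K$ is non-increasing, we have, using Jensen's inequality,
$$w\ge0,\qquad q\ge\frac{E[T^2K(T)]}{2\gamma}\ge\frac{g^2}2,\qquad v\ge\frac{b^2+w^2}2. \tag{2}$$
Under DNP, $(g,w,q)=(E[T],0,E[T^2]/2)$. Under DOP, $b=(1-\gamma)/(\lambda\gamma)$ and $q=w/\lambda$.

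### 2.2 Average age

The following formula is a rearrangement of [6, Theorem 2]. We include a short derivation.

**Proposition 1.** *The AAoI of source $s$ is almost surely*
$$\bar a_s=\frac{1+\sum_{j\ne s}\lambda_jb_j}{\lambda_s}+g_s+r,\qquad r:=\frac{\sum_j\lambda_jv_j}{1+\sum_j\lambda_jb_j}. \tag{3}$$

*Proof.* The time between two deliveries of source $s$ is $R=V+\Gamma_s$, where $V$ is the time until $s$ next seizes the channel. The two terms are independent of each other and of the age at the start of the cycle. Alternate cycles are independent. So, as in [1], the renewal reward theorem gives $\bar a_s=g_s+E[R^2]/(2E[R])$.

The total idle time $I$ within $V$ is exponential with rate $\lambda_s$. Given $I$, the sources $j\neq s$ seize the channel independent Poisson$(\lambda_jI)$ numbers of times. Hence $E[V]$ is the first term of (3), and
$$E[V^2]=2E[V]^2+\frac2{\lambda_s}\sum_{j\ne s}\lambda_jv_j.$$
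It follows that $E[R]=(1+\sum_j\lambda_jb_j)/\lambda_s$ and $E[R^2]=2E[V]E[R]+2\sum_j\lambda_jv_j/\lambda_s$. ∎

The multi-source DOP recipe in [1] takes the mean age at a delivery to be $b$. The correct value is $g$, as in [6] and in the single-source part of [1].

### 2.3 Non-cooperative game

Each source $s$ selects a rule from a nonempty closed set of rules, in order to minimize $\bar a_s$. In the *full game* all rules are available. In the *static game* only DNP and DOP are available.

The social cost is $A=\frac1S\sum_s\bar a_s$. Divide the value of $A$ at an NE by the minimum of $A$ over the available profiles. The largest such ratio is the price of anarchy (PoA) [15], and the smallest is the price of stability (PoS) [16].

The first term of (3) does not depend on the rule of source $s$, and $r$ is common to all sources. A unilateral deviation therefore changes $\bar a_s$ and
$$\Phi:=G+r$$
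by the same amount. So $\Phi$ is an exact potential [14], and compactness gives the following.

**Proposition 2.** *The potential $\Phi$ has a minimizer, and every minimizer is an NE.* ∎

The cause of the inefficiency is visible in (3). A source that drops slow packets lowers its own $g_s$. The extra airtime appears in the first term of every other source, but not in its own.

## 3 Selfish drops: common update rate

In this section we consider the full game with $\lambda_s=\lambda$ for all $s$. The distributions of the $T_s$ may differ. Put $z=1/\lambda$, $\theta=1-1/S$ and $D=z+B$. Then
$$r=\frac1D\sum_sv_s,\qquad A=z+G+\theta W+r=z+\theta B+\frac GS+r. \tag{4}$$

### 3.1 Equilibrium conditions

Let a source use $K$ at an NE, and let $K'$ be any other rule. By (1), as $\alpha$ runs over $[0,1]$, the triple $(g,w,q)$ of the rule $(1-\alpha)K+\alpha K'$ runs over the whole segment between the triples of $K$ and $K'$. The derivative of $g+r$ along this segment must be nonnegative at $K$. That is,
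$$D(g'-g)+(q'-q)+(b'-b)(w-r)+b(w'-w)\ge0. \tag{5}$$
The left side equals
$$D(g'-g)+(v'-v)-r(b'-b)-(b'-b)(w'-w).$$
Take any starred profile, put $K'=K_s^*$, and sum over $s$. This gives
$$D^*(r-r^*)\le D(G^*-G)-\sum_s(b_s-b_s^*)(w_s-w_s^*). \tag{6}$$
Summing first-order conditions in this way is a standard device, see for example [17].

For the exact constant we need a second family of deviations, in which a source follows its rule up to some elapsed time and uses DOP afterwards. These deviations limit the variability of the holding times (proof in Appendix A).

**Lemma 1.** *At an NE of the full game with a common rate, every source satisfies*
$$v_s\le b_s\max\{b_s,\ r-w_s\}+2zb_s+\tfrac12g_sD.$$

### 3.2 The worst equilibrium

We begin with the example that determines the constant. Fix $d>0$ and a bounded random variable $Y\ge\frac12$ with mean one. For large $\lambda$, let
$$T=\begin{cases}\lambda^{-2}&\text{with probability }1/(\lambda d),\\ Y&\text{otherwise.}\end{cases} \tag{7}$$
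So a rare packet gets through almost at once. Under DOP we have $\lambda\gamma\to1/d$ and $g\le\lambda^{-2}+e^{-\lambda/2}/\gamma\to0$. Hence, as $\lambda\to\infty$,
$$(g,w,q)\to(0,d,0)\ \text{ under DOP},\qquad (g,w,q)\to\big(1,0,\tfrac12E[Y^2]\big)\ \text{ under DNP}. \tag{8}$$

Take $Y=1$. In the limit, $A=Sd$ if all sources use DOP, and $A=S+\frac12$ if all use DNP. At the all-DOP profile, condition (5) in the direction of DNP reads $d(d-S)\le\frac12$. The largest such $d$, and the corresponding ratio of social costs, are
$$d_S=\frac{S+\sqrt{S^2+2}}2,\qquad \kappa_S=\frac{Sd_S}{S+\frac12}.$$
No other choice of distributions gives a larger ratio (proof in Appendix A).

**Theorem 1.** *In the full game with $S\ge2$ sources and a common rate, $\mathrm{PoA}\le\kappa_S$.*

### 3.3 The best equilibrium

One might hope to avoid the loss by steering the sources to another equilibrium. The same example rules this out (proof in Appendix A).

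**Theorem 2.** *Consider the full game with $S\ge2$ identical sources, whose transfer times are given by (7) with $Y=1$ and $d=d_S$. Then $\mathrm{PoS}\to\kappa_S$ as $\lambda\to\infty$. Hence, over all full games with $S$ sources and a common rate,*
$$\sup\mathrm{PoS}=\sup\mathrm{PoA}=\kappa_S.$$

For example, $\kappa_2\approx1.780$, $\kappa_3\approx2.707$ and $\kappa_6\approx5.614$.

## 4 Selfish drops with static rules

We now return to the two rules of [1]. Here the incentive to drop old packets requires no special distribution.

**Proposition 3.** *Fix $\lambda$ and a non-constant $T$, and consider the static game with $S$ identical sources. For all large $S$, DOP is strictly dominant. As $S\to\infty$, the ratio of the AAoI at the unique NE to the AAoI under all-DNP tends to*
$$\frac{1-\gamma}{\gamma\,\lambda E[T]},\qquad\gamma=E[e^{-\lambda T}].$$

*Proof.* The covariance of $T$ and $e^{-\lambda T}$ is strictly negative. So a switch from DNP to DOP lowers $g_s$ by a fixed positive amount. It changes $r$ by $[(v'-v)-r(b'-b)]/D'$, where primes denote values after the switch. This change is $O(1/S)$ uniformly over profiles, because $r$ is at most the larger of the two values of $v/b$ and $D'$ grows linearly in $S$. The limit follows from (4). ∎

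If $T\ge t_0>0$, this limit is at least $(e^{\lambda t_0}-1)/(\lambda E[T])$, which grows exponentially with the rate. If $T$ is uniform on $(0,\phi)$ and $\lambda\phi=10$, it is about $1.8$, although a lone source would prefer DNP [1].

For fixed $S$, the worst cases are as follows (proof in Appendix A). The upper bounds hold for any closed sets of rules, so they also cover the fixed drop probabilities of [4].

**Theorem 3.** *Let $S\ge2$.*

*a) With a common rate and any nonempty closed sets of rules, $\mathrm{PoS}\le S$. Over static games with identical sources, $\sup\mathrm{PoS}=S$.*

*b) Over static games with identical sources, $\sup\mathrm{PoA}=\infty$.*

*c) If $\max_s\lambda_s\le\sigma\min_s\lambda_s$, then $\mathrm{PoS}\le2S\sigma$ for any nonempty closed sets of rules. Over static games with such rates, $\sup\mathrm{PoS}\ge\frac29S\sigma$.*

## 5 Selfish drops with a charge on wasted airtime

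For a common rate, (4) says that
$$A=z+\Phi+\theta W.$$
Apart from a constant, the social cost differs from the potential only by the wasted airtime. Following the classical idea of charging for an externality, let source $s$ minimize
$$\bar a_s+\Big(1-\frac1S\Big)w_s. \tag{9}$$
The charge is proportional to the long-run airtime of dropped packets per delivered packet. It can be levied without knowing $\lambda$ or any transfer time distribution. We still measure the social cost by $A$ (proof in Appendix A).

**Theorem 4.** *Consider the full game with $S\ge2$ sources, a common rate and the costs (9). Every minimizer of $A$ is an NE, and $\mathrm{PoA}\le\frac32$.*

We do not claim that $3/2$ is sharp. Table 1 collects the results.

**Table 1: Worst-case ratios for $S\ge2$ sources with a common rate**

| Game | Best NE | Worst NE |
|---|---|---|
| DNP or DOP | $S$ | $\infty$ |
| All rules | $\kappa_S$ | $\kappa_S$ |
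| All rules, with the charge | $1$ | at most $3/2$ |

## 6 Conclusions

We studied sources that share a channel without storage and choose their own drop rules. A source keeps the gain from delivering a fresher packet, while the others bear most of the cost of the airtime it wastes. With a common update rate, this can raise the AAoI by the factor $\kappa_S\approx S-\frac12$, and by no more. Restricting the sources to DNP and DOP makes the worst case unbounded, whereas charging for wasted airtime bounds it by $3/2$.

The extremal examples are limits at high update rates. Our rules depend on the elapsed transfer time, but not on the current age at the destination. The game with rules that also use this age remains open, as do the exact constants for unequal rates.

## Appendix A: Proofs

### Proof of Lemma 1

Fix a source, and put $\beta=b+w-r$ and $\nu=(D-b)g+\beta b+q$. Condition (5) says that $(D-b)g'+\beta b'+q'\ge\nu$ for every rule $K'$. Multiplying by $\gamma'$, we get
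$$J(K'):=\int_0^\infty(t+\beta)K'(t)\bar F(t)\,dt+E\big[((D-b)T-\nu)K'(T)\big]\ \ge\ 0=J(K).$$

For $\tau\ge0$, let $K_\tau$ equal $K$ on $[0,\tau]$ and $K(\tau)e^{-\lambda(t-\tau)}$ afterwards. Then $K_\tau\in\mathcal K$ and $K_\tau\le K$. The inequality $J(K)\le J(K_\tau)$ gives
$$\int_\tau^\infty(t+\beta)K\bar F\,dt\le\int_\tau^\infty(t+\beta)K_\tau\bar F\,dt+E\big[(\nu-(D-b)T)(K(T)-K_\tau(T))\big].$$
On the right, the integral is at most $z(\tau+\beta^++z)K(\tau)\bar F(\tau)$. Since $D\ge b$, the expectation is at most $\nu^+E[K(T);T>\tau]$. Divide by $\gamma$ and integrate over $\tau$. With $f=K\bar F/\gamma$, the result is
$$\int_0^\infty t^2f\,dt+\beta q\le z(q+\beta^+b+zb)+\nu^+g.$$
By Cauchy–Schwarz, $\int t^2f\,dt\ge q^2/b$. Therefore
$$q(q+\beta b)\le b\big[z(q+\beta^+b)+z^2b+\nu^+g\big]. \tag{10}$$

Let $\mu$ be the smaller and $\mu'$ the larger of $q$ and $q+\beta b$. Then $\mu'=q+\beta^+b$ and $\nu^+\le(D-b)g+\mu'$. So (10) yields
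$$\mu'\,[\mu-b(z+g)]\le z^2b^2+g^2b(D-b)\le\big(zb+\tfrac12gD\big)^2.$$
The bracket on the left is at most $\mu'$. If it is positive, its square is therefore at most the right side. In every case, then,
$$\mu\le bg+2zb+\tfrac12gD.$$
Finally, $q=\mu+b(-\beta)^+$, $v=q+bw$ and $b+(-\beta)^+=\max\{b,r-w\}$. The lemma follows. ∎

### Proof of Theorem 1

For $x\in\mathbb R^S$, let $|x|$ be the Euclidean norm, and let $x^\circ$ be $x$ with its mean subtracted from each coordinate. Write $d=d_S$, $\kappa=\kappa_S$ and $\eta=d/S-1$. Then $2S^2\eta(1+\eta)=1$, and
$$\kappa\Big(1+\frac1{2S}\Big)=d=S+\frac1{2S}-S\eta^2. \tag{11}$$
We also use
$$S\eta^2<0.026,\qquad \frac1{2\eta}>4.4,\qquad 1+\tfrac79(S-1)\le\kappa<S. \tag{12}$$
For $S=2$, these follow from $\eta=0.11237\ldots$ and $\kappa=1.77979\ldots$. For $S\ge3$, they follow from $\eta<1/(2S^2)$ and $\kappa>2S^2/(2S+1)$.

Take an NE and an arbitrary starred profile. Choose the unit of time so that
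$$D^*=z+G^*+W^*=1.$$
We must show that $A\le\kappa A^*$. Steps 1–3 derive the consequences of (6). Step 4 shows that a counterexample must be close to the example of Section 3.2. Steps 5 and 6 then exclude it by Lemma 1.

**Step 1: an upper bound on $A$.** Define
$$h_s=\tfrac12(\theta+G^*+b_s^*+w_s^*),\qquad e_s=D-b_s+b_s^*-\frac1S,\qquad M=z(1+G^*)+Q^*+|h|^2.$$
Since $r^*=Q^*+\sum_sb_s^*w_s^*$, inequality (6) reads
$$r\le Q^*+D(G^*-G)+\sum_s(b_sw_s^*+b_s^*w_s-b_sw_s).$$
Substitute $w_s=b_s-g_s$, insert the result in (4), and complete the square. This gives
$$A\le M-|b-h|^2-\sum_sg_se_s. \tag{13}$$

**Step 2: two lower bounds on $A^*$.** Put $c=\theta+G^*$ and
$$P=z(1+G^*)+\tfrac14Sc^2+c\big(\tfrac12G^*+W^*\big).$$
Expanding $|h|^2$ gives $M=P+r^*+|g^*|^2/4$. By (2), $r^*\ge|g^*|^2/2$. Hence
$$\kappa A^*-M\ge\Xi+\frac{\kappa-3/2}2\,|(g^*)^\circ|^2,\qquad \Xi:=\kappa(z+G^*+\theta W^*)-P+\frac{\kappa-3/2}{2S}(G^*)^2.$$
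Use $z+G^*+W^*=1$ to write $\Xi$ as a homogeneous quadratic form. In particular, $c=\theta z+(1+\theta)G^*+\theta W^*$. By (11), the coefficient of $(G^*)^2$ is $-S\eta^2$. With $k=\kappa-1$, the other coefficients and their lower bounds from (12) are as follows.

| Term | Coefficient | At least |
|---|---|---|
| $z^2$ | $k-(S-1)\theta/4$ | $5/9$ |
| $zG^*$ | $2k-(S-1)$ | $5/9$ |
| $zW^*$ | $(1+\theta)k-(S-1)\theta/2$ | $5/9+1/6$ |
| $G^*W^*$ | $(1+\theta)k-(S-1)$ | $1/6$ |
| $(W^*)^2$ | $\theta\,(k-(S-1)/4)$ | $1/6$ |

Thus $\Xi\ge-S\eta^2+\frac59z+\frac16W^*$, and
$$\kappa A^*\ge M-S\eta^2+L,\qquad L:=\tfrac59z+\tfrac16W^*+\tfrac5{36}|(g^*)^\circ|^2. \tag{14}$$

For the second bound, note that $B^*=1-z$ and that $h^\circ$ is the average of $(b^*)^\circ$ and $(w^*)^\circ$. So (2) gives
$$r^*\ge\tfrac12\big(|b^*|^2+|w^*|^2\big)\ge\frac{1-2z}{2S}+|h^\circ|^2.$$
Since $A^*=1-W^*/S+r^*$, (11) yields
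$$\kappa A^*\ge d-\frac\kappa S(z+W^*)+\kappa|h^\circ|^2. \tag{15}$$

**Step 3: the case of a negative $e_s$.** Suppose that $e_1<0$, and put $m=B-b_1$. Then $z+m+b_1^*<1/S$. After substituting $g_s=b_s-w_s$, the right side of (13) becomes
$$Q^*+D(1+G^*-B)+\sum_sb_sw_s^*+\sum_sw_se_s\ \le\ Q^*+D(2-D)+\sum_sw_se_s,$$
where we used $b_s\le D$. Now $w_1e_1\le0$, and $w_se_s\le b_s(D+\theta-b_s)$ for $s\ne1$. So the last sum is at most $m(D+\theta)-m^2/(S-1)$. Maximizing over $D$ gives
$$A-Q^*\le1+(1+\theta)m+\frac{m^2}4-\frac{m^2}{S-1}.$$
The right side is at most $25/16$ for $S=2$, and at most $1+2/S$ for $S\ge3$. In both cases $A\le Q^*+5/3$.

On the other hand,
$$A^*-Q^*=1+\sum_sw_s^*\Big(b_s^*-\frac1S\Big).$$
For $S\ge3$, this is at least $2/3$, while $\kappa\ge23/9$. For $S=2$, we have $b_2^*>1/2$ and $w_1^*(b_1^*-\frac12)\ge w_1^*(w_1^*-\frac12)\ge-\frac1{16}$. So it is at least $15/16$, while $\kappa\ge16/9$. In both cases $\kappa A^*\ge Q^*+5/3\ge A$.

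**Step 4: localization.** From now on, all $e_s\ge0$. Suppose, for a contradiction, that $A>\kappa A^*$. By (13) and (14),
$$|b-h|^2+\sum_sg_se_s+L<S\eta^2<0.026. \tag{16}$$
The definition of $h_s$ gives
$$2(h_s-1)=(g^*)^\circ_s+2w_s^*-\Big(1+\frac1S\Big)(z+W^*). \tag{17}$$
Using the elementary bounds $x\le5x^2+0.05$ and $x/2\le\frac{25}{36}x^2+0.09$, we get
$$|b_s-1|\le|b-h|+\tfrac12|(g^*)^\circ|+\tfrac34(z+W^*)\le0.14+5\big(|b-h|^2+L\big)<0.27.$$
Thus $0.73<b_s<1.27$ for all $s$. It follows that $D>1.46$ and $e_s>0.23$. Now (16) gives $0.23\,G+\frac59z<0.026$. With $\varepsilon:=2z+G/2$, this implies
$$G+\varepsilon<0.17.$$

**Step 5: use of Lemma 1.** Summing Lemma 1 over the sources gives
$$(r-\varepsilon)D\le\sum_sb_s\max\{b_s,r-w_s\}. \tag{18}$$
As $B\le D$, some source satisfies $r-\varepsilon\le\max\{b_s,r-w_s\}$. But $w_s>0.73-G>\varepsilon$, so $r<1.27+\varepsilon$. Consequently, for every $s$,
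$$b_s+w_s>1.46-G>r.$$
Every maximum in (18) therefore equals $b_s$, and
$$r\le\frac{|b|^2}D+\varepsilon\le\frac BS+\frac{|b^\circ|^2}D+\varepsilon.$$
Insert this in (4), and use $|b^\circ|^2\le2|b^\circ-h^\circ|^2+2|h^\circ|^2$ and $D>1.46$. We obtain
$$A\le B+3z+G+\tfrac32|b^\circ-h^\circ|^2+\tfrac32|h^\circ|^2. \tag{19}$$

**Step 6: the contradiction.** Let $x=B-\sum_sh_s$, so that $|b-h|^2=x^2/S+|b^\circ-h^\circ|^2$. From $(x-S\eta)^2\ge0$, together with (16) and (12),
$$x\le S\eta+\frac{x^2/S-S\eta^2}{2\eta}<S\eta-4.4\big(|b^\circ-h^\circ|^2+0.23\,G+L\big).$$
By (17), $\sum_sh_s=S-\frac{S+1}2z-\frac{S-1}2W^*$. Substituting both in (19) gives
$$A<d-\Big(\frac{S+1}2-\frac59\Big)z-W^*+\tfrac32|h^\circ|^2.$$
The factor $\frac{S+1}2-\frac59$ exceeds $\kappa/S$: it is $17/18$ for $S=2$, and more than one for $S\ge3$. Also $1>\kappa/S$ and $3/2<\kappa$. So (15) gives $A<\kappa A^*$, a contradiction. ∎

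### Proof of Theorem 2

Write $d=d_S$, so that $d(d-S)=\frac12$ and $S<d<S+1$. The social cost of the all-DNP profile tends to $S+\frac12$.

Take any sequence of equilibria with $\lambda\to\infty$. By Theorem 1 their social costs are bounded. Hence so are all $g_s$, $w_s$ and $q_s\le rD$. Pass to a subsequence along which these converge. It suffices to show that the limit of $A$ is at least $Sd$.

**Constraints in the limit.** Fix a source. Put $\pi=1/(\lambda d)$, $k=K(1)$ and $\varphi=(1-\pi)k/\gamma$. Here $\varphi$ is the fraction of delivered packets whose transfer time is one. Then $g=\varphi+o(1)$ and $1-\varphi\le\pi/\gamma$. Also $q\ge\varphi/2$, by (2).

On $[0,1]$ we have $K(t)\ge\max\{e^{-\lambda t},k\}$, and $k\ge e^{-\lambda}$. Therefore
$$w\ge\frac{1-\pi}\gamma\int_0^1(e^{-\lambda t}-k)^+dt\ge(1-\pi)(1-\varphi)\,d\,(1-k+k\ln k).$$
If $\lim\varphi<1$, then $\gamma\to0$, and so $k\to0$. From now on, all symbols denote limits. We have shown that
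$$0\le g_s\le1,\qquad w_s\ge(1-g_s)d,\qquad q_s\ge g_s/2. \tag{20}$$
In particular, $b_s\ge1$, $D=B$ and $r\ge\min_sw_s$. Condition (5) in the direction of DOP, together with (8) and (20), gives
$$(d-b_s)(b_s+w_s-r)\ge\big(B-b_s+\tfrac12\big)g_s. \tag{21}$$

**Every $b_s$ is at least $d$.** Let $\mathcal J=\{j:b_j<d\}$. If some $j\notin\mathcal J$ has $g_j>0$, then (21) forces $r>b_j>d$. Otherwise $w_j\ge d$ for all $j\notin\mathcal J$. In both cases,
$$r\ge\min\Big\{d,\ \min_{j\in\mathcal J}w_j\Big\}. \tag{22}$$

Suppose that $\mathcal J$ is nonempty, and take $s\in\mathcal J$ with the smallest $w_s$. Put
$$u=1-w_s/d\in(0,1],\qquad \ell=w_s+u=d-(d-1)u\in[1,d).$$
By (20), $b_j\ge w_j+1-w_j/d\ge\ell$ for $j\in\mathcal J$. The other sources have $b_j\ge d>\ell$. Also $g_s=u+\delta$ and $b_s=\ell+\delta$ for some $\delta\ge0$.

Since $r\ge w_s$ by (22), inequality (21) implies
$$\begin{aligned}0&\le\big((d-1)u-\delta\big)(\ell+\delta)-\big((S-1)\ell+\tfrac12\big)(u+\delta)\\&=u\big[(d-S)\ell-\tfrac12\big]+\delta\big[(d-1)u-S\ell-\delta-\tfrac12\big].\end{aligned}$$
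The first bracket is negative because $\ell<d$. The second is negative because $(d-1)u<S\le S\ell$. As $u>0$, this is a contradiction.

So $\mathcal J$ is empty. Then $B\ge Sd$, and $r\ge d$ by (22). Hence $A\ge\theta B+r\ge Sd$. ∎

### Proof of Theorem 3

**Upper bounds.** We compare the social cost with the potential, as in [16]. Put $\rho=\sum_s\lambda_sb_s$, $\Lambda=\sum_s\lambda_s$ and $H=\sum_s1/\lambda_s$. For every profile, $v_s\ge b_s^2-b_sg_s$. So, by Cauchy–Schwarz,
$$\Phi\ge\frac{\sum_s\lambda_sb_s^2}{1+\rho}\ge\frac{\rho^2}{\Lambda(1+\rho)}\ge\frac{\rho-1}\Lambda. \tag{23}$$

For a common rate, this says $B\le z+S\Phi$. Since $A=z+\Phi+\theta W$ and $W\le B$, every profile satisfies
$$z+\Phi\le A\le S(z+\Phi).$$
A minimizer of $\Phi$ is therefore an NE within a factor $S$ of the optimum.

For general rates, (3) gives
$$SA=H+\sum_s(H\lambda_s-1)b_s+G+Sr=H(1+\rho)-W+Sr.$$
Use $b_s\ge g_s$ and $1\le H\lambda_{\min}\le S$ in the first expression, and (23) in the second. Then
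$$H+H\lambda_{\min}\Phi\le SA\le2H+(H\Lambda+S)\Phi.$$
So a minimizer of $\Phi$ is within a factor $\Lambda/\lambda_{\min}+S\le2S\sigma$ of the optimum.

**Lower bounds in a) and c).** Give each source the distribution (7), with its own rate and with $E[Y^2]=2(d+1)$. A two-point $Y$ with lower value $\frac12$ can have this second moment. Let all the rates tend to infinity in fixed proportions.

If the sources using DOP carry a fraction $x$ of the total rate, then (8) gives
$$r\to d+\frac{1-x}{xd+1-x}.$$
This limit is strictly decreasing in $x$. A switch to DOP also lowers the limit of $g_s$ from one to zero. There are finitely many profiles, so DOP is strictly dominant for all large rates.

The total AAoI tends to $H\Lambda d$ under all-DOP, and to $H\Lambda+S(d+1)$ under all-DNP. Letting $d\to\infty$ gives $\sup\mathrm{PoS}\ge H\Lambda/S$. For equal rates, this is $S$. If $\lfloor S/2\rfloor$ sources have $\sigma$ times the rate of the others, then
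$$H\Lambda\ge\lfloor S/2\rfloor\lceil S/2\rceil\,\sigma\ge\tfrac29S^2\sigma.$$

**Part b).** Use (7) with $Y=1$ and any $d>0$, and let all sources use DOP. By (8), a unilateral switch to DNP changes the AAoI of the switching source by an amount that tends to
$$1+\frac{(S-1)d^2+\frac12}{(S-1)d+1}-d=\frac{(S-2)d+\frac32}{(S-1)d+1}>0.$$
So all-DOP is an NE for large $\lambda$. The ratio of its social cost to that of all-DNP tends to $Sd/(S+\frac12)$, which is unbounded in $d$. ∎

### Proof of Theorem 4

With the costs (9), the function $\Phi+\theta W=A-z$ is an exact potential. This proves the first claim.

Now take an NE and any starred profile, and scale time so that $D^*=1$. The charge adds $\theta D(w'-w)$ to the left side of (5). It therefore adds $\theta D(W^*-W)$ to the right side of (6). With $X=D-1=B-B^*$, it follows that
$$\begin{aligned}A-A^*&\le-X\big[(G-G^*)+\theta(W-W^*)\big]-\sum_s(b_s-b_s^*)(w_s-w_s^*)\\&=-X^2+\sum_s\Big(b_s^*+\frac XS-b_s\Big)(w_s-w_s^*).\end{aligned}$$

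Since $0\le w_s\le b_s$, we have $w_s(b_s^*+X/S-b_s)\le\frac14(b_s^*+X/S)^2$. With $\omega=\max_sw_s^*$, we also have $\sum_sw_s^*b_s\le\omega(1+X)$ and $\sum_sw_s^*b_s^*\ge|w^*|^2$. Therefore
$$A-A^*\le-\Big(1-\frac1{4S}\Big)X^2+\ell X+\omega-|w^*|^2+\tfrac14|b^*|^2,\qquad \ell:=\omega-\frac{W^*}S+\frac{B^*}{2S}.$$
Here $0\le\ell\le\theta\omega+1/(2S)$, so $\ell^2\le\theta\omega^2+1/(4S)$ by convexity. The two terms involving $X$ thus sum to at most
$$\frac{\ell^2}{4-1/S}\le\frac{\omega^2}4+\frac1{28}.$$

By (2), $A^*\ge1-W^*/S+\frac12(|b^*|^2+|w^*|^2)$. Subtracting half of this bound gives
$$A-\tfrac32A^*\le\frac1{28}-\frac12+\omega+\frac{\omega^2}4+\sum_s\Big(\frac{w_s^*}{2S}-\frac54(w_s^*)^2\Big).$$
Combine $\omega+\omega^2/4$ with one summand for which $w_s^*=\omega$. The result is at most $\frac54\omega-\omega^2\le\frac{25}{64}$. Each of the other $S-1$ summands is at most $1/(20S^2)$, so together they contribute at most $1/80$. Since
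$$\frac1{28}+\frac{25}{64}+\frac1{80}<\frac12,$$
we conclude that $A\le\frac32A^*$. ∎
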